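\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Lipschitz Constant of Zeroth-order Gradient Estimators
for Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order methods replace the gradient by a finite-difference estimate. In the
variance-reduced algorithm AsyDSZOVR of Gu, Huo and Huang, the step size and the
$O(1/T)$ term of the convergence bound are governed by the Lipschitz constant
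$\widetilde L$ of this estimate. Its relation to the smoothness constant $L$ of the
objective was left undetermined. We find how small $\widetilde L$ can be made. Among all
finite-difference formulas with $m\ge 2N$ function values in dimension $N$, the best
worst-case ratio $\widetilde L/L$ is
$\Theta\bigl(1+\sqrt{N\log\log M/\log M}\bigr)$, where $M=8m/N$. Thus central differences,
whose ratio is $\Theta(\sqrt N)$, are optimal for their cost, and a dimension-free ratio
takes $N^{\Theta(N)}$ function values. The lower bound rests on a new estimate for
Gaussian projections of finite sets. The same estimate improves the Johnson--Lindenstrauss
extension theorem for maps from $m$ points into Hilbert space from $O(\sqrt{\log m})$ to
the optimal order $O(\sqrt{\log m/\log\log m})$.
\end{abstract}

\section{Introduction}

Zeroth-order optimization is used when a model can be evaluated but not differentiated, as
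with simulators, black-box predictors and bandit feedback. Most zeroth-order algorithms run
a first-order method on a gradient estimate formed from function values. For plain
stochastic gradient descent it is enough to control the bias and variance of the estimate.
Variance reduction and asynchronous updates also compare estimates taken at two nearby
points. Their analysis therefore asks how fast the estimate changes.

\citet{gu} introduced AsyDSZOVR, a variance-reduced version of the asynchronous
zeroth-order method of \citet{lian}, for the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^N} f(x)=\frac1l\sum_{i=1}^l f_i(x),
\end{equation}
where every $f_i$ has an $L$-Lipschitz gradient and may be nonconvex. They assume that the
vector of central differences is $\widetilde L$-Lipschitz in $x$. Their step size carries
the factor $1/\widetilde L$, and the $O(1/T)$ term of their bound carries the factor
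$\widetilde L$. They note that $\widetilde L=L$ for zero difference radius and that
$\widetilde L>L$ is possible. How large is $\widetilde L$, and how far can a better
estimator reduce it?

Earlier work gives little information on this question. The bias of finite-difference
estimators is well understood \citep{berahas}. For coordinate differences, the bound
$\widetilde L\le\sqrt N L$ appears in \citet{flokas}, and \citet{liang} use a
coordinate-wise version of $\widetilde L$ to measure implicit smoothing. The closest lower
bound in optimization is that of \citet{ks}. Under mild conditions, smoothing a
\emph{nonsmooth} function with polynomially many queries produces a smoothness constant of
order at least $\sqrt N$, up to logarithms. This does not say whether smoothness that is
already present can be preserved. With infinitely many values it can: averaging the
gradient over a cube projects Lipschitz functions onto linear ones with norm one
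\citep{lindenstrauss,gk}. (\citet{hr} show that projections onto quadratic forms behave
differently.) Our question concerns the price of using finitely many values.

In this paper we answer it up to absolute constants. For $M\ge16$ put
\[
 \lambda(M)=\sqrt{\frac{\log M}{\log\log M}} .
\]
We prove that the best worst-case ratio attainable with $m\ge2N$ function values is
\begin{equation}\label{eq:main}
 \frac{\widetilde L}{L}=\Theta\left(1+\frac{\sqrt N}{\lambda(8m/N)}\right).
\end{equation}
The lower bound allows arbitrary nodes and weights. It covers every deterministic,
translation-invariant estimator that is exact on affine functions and has the unbiasedness
property used by AsyDSZOVR, even if its queries are adaptive. The upper bound is attained
by averaging central differences inside blocks of coordinates.

The main tool is geometric. A Gaussian linear functional stretches the distances of an
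$m$-point set by $O(\sqrt{\log m})$, and this order is attained. We show that the stretch
falls to $O(\lambda(m))$ after a vanishing fraction of the points is discarded. This also
has a consequence outside optimization. \citet{jl} proved that a Lipschitz map from $m$
points of a metric space into Hilbert space extends to the whole space with a loss of
$O(\sqrt{\log m})$. The known lower bound is $\Omega(\lambda(m))$ \citep{jl,nr}. To our
knowledge this gap had remained open; see the survey of \citet{naor}. We close it by
proving the upper bound $O(\lambda(m))$.

Several ideas in the proofs have earlier sources. Extending a random linear functional and
then projecting back goes back to \citet{mp} and \citet{jl}. Deleting the endpoints of
overstretched pairs after a Gaussian projection is a step in \citet{arv}, developed further
by \citet{cnr}. Charging scales to the growth of balls is used by \citet{frt}. Gaining a
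factor $\log\log m$ by choosing among many scales is used by \citet{fhrt} and \citet{ln}.
Our contribution to this method is to compare local Gaussian maxima along a peeling order
of the points.

Section~\ref{sec:estimators} defines the estimators and gives the construction.
Section~\ref{sec:analysis} proves \eqref{eq:main} and its consequences.
Section~\ref{sec:conclusion} concludes.

\section{Gradient Estimators}\label{sec:estimators}

Let $\mathcal C$ be the space of functions on $\R^N$ with Lipschitz gradient, and write
$L(f)=\Lip(\nabla f)$. Vector norms are Euclidean and matrix norms are operator norms. A
\emph{stencil} consists of a finite set of nodes $Z\subset\R^N$ and weights $w_z\in\R^N$:
\begin{equation}\label{eq:stencil}
 G(x;f)=\sum_{z\in Z}f(x+z)\,w_z,\qquad
 \sum_{z\in Z}w_z=0,\qquad \sum_{z\in Z}w_zz^\top=I .
\end{equation}
The two constraints say that $G$ is exact on affine functions. Forward, central and
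higher-order differences are stencils. So are gradients obtained by linear interpolation or
least squares on a fixed design.

Variance reduction leads to this class. AsyDSZOVR needs the identity
$\frac1l\sum_iG(x;f_i)=G(x;f)$. Suppose that $G(x;f)=\Gamma(f(x+\cdot))$, where $\Gamma$ is
any deterministic Borel rule making at most $m$ adaptive queries. Suppose also that $G$ is
exact on affine functions and satisfies this identity on $\mathcal C$ for $l=2$. Then
$\Gamma(0)=0$, and so $\Gamma$ is additive. Let $Z$ be the set queried on the zero
function. A function vanishing on $Z$ produces the same run, so $\Gamma$ maps it to zero.
Choose smooth bumps $\phi_z$ equal to one at $z$ and to zero on the rest of $Z$. Then
$\Gamma(f)=\sum_z\Gamma(f(z)\phi_z)$. Each map $t\mapsto\Gamma(t\phi_z)$ is additive and
Borel, hence linear. Thus $G$ is a stencil with at most $m$ nodes.

We measure a stencil by
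\[
 \kappa(G)=\sup_{L(f)\le1}\Lip\bigl(G(\cdot\,;f)\bigr),\qquad
 \kappa_0(G)=\sup_{\Lip(h)\le1}\|G(0;h)\| .
\]
The first quantity is the worst-case ratio $\widetilde L/L$. The second is the norm of $G$
as a projection from Lipschitz functions onto linear functions. Neither changes when the
stencil is shrunk, that is, when $(z,w_z)$ is replaced by $(\mu z,w_z/\mu)$. We have
\begin{equation}\label{eq:compare}
 1\le\kappa(G)\le\kappa_0(G),
\end{equation}
where the first inequality uses $f(x)=\|x\|^2/2$, and the second uses that
$h=f(x+\cdot)-f(x'+\cdot)$ is $L(f)\|x-x'\|$-Lipschitz. Table~\ref{tab:compare} summarizes
the results.

\begin{table}[ht]
\centering
\caption{Number of function values and worst-case Lipschitz constant.}\label{tab:compare}
\smallskip
\begin{tabular}{c|c|c}
\hline
\textbf{Estimator} & \textbf{Values} $m$ & \textbf{Worst-case} $\widetilde L/L$\\
\hline
Central differences (AsyDSZOVR) & $2N$ & between $\sqrt{N/2}$ and $\sqrt N$\\
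Best stencil & $O(N)$ & $\Theta(\sqrt N)$\\
Best stencil & $N^a$, fixed $a>1$ & $\Theta(\sqrt{N\log\log N/\log N})$\\
Best stencil & $2^N$ & $\Theta(\sqrt{\log N})$\\
Best stencil & $2N^N$ & between $1$ and $2$\\
\hline
\end{tabular}
\end{table}

\subsection{Brief Review of the Estimator in AsyDSZOVR}

Given radii $\mu_1,\dots,\mu_N>0$, \citet{gu} sample coordinates of the vector with entries
\begin{equation}\label{eq:cd}
 G^{\rm cd}_j(x;f)=\frac{f(x+\mu_je_j)-f(x-\mu_je_j)}{2\mu_j},
\end{equation}
which they call the mixtured gradient. Its $j$-th entry is the average of $\partial_jf$
over a segment in direction $e_j$. Each entry is therefore $L$-Lipschitz, and
$\kappa(G^{\rm cd})\le\sqrt N$. Different entries average over different segments, so all
of them can change at almost full speed together. Proposition~\ref{prop:cd} shows that this
happens for every choice of radii.

\subsection{Block-averaged Central Differences}

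We make the entries within a block average over nearly the same set. Fix $\mu>0$ and an
integer $1\le k\le N$. Partition the coordinates into $\lceil N/k\rceil$ blocks of size at
most $k$. Let $\mathcal T$ be the set of midpoints of the $k$ equal subintervals of
$[-1,1]$. For a coordinate $j$ in a block $\mathcal I$, let $\mathcal Y_j$ consist of the
vectors with entries in $\mathcal T$ on $\mathcal I\setminus\{j\}$ and zero entries
elsewhere. Define
\begin{equation}\label{eq:block}
 G^{(k)}_j(x;f)=\frac1{|\mathcal Y_j|}\sum_{y\in\mathcal Y_j}
 \frac{f(x+\mu y+\mu e_j)-f(x+\mu y-\mu e_j)}{2\mu}.
\end{equation}
This is a stencil with at most $2Nk^{k-1}$ nodes. For $k=1$ it is \eqref{eq:cd} with equal
radii.

\section{Analysis of the Lipschitz Constant}\label{sec:analysis}

This section shows that \eqref{eq:block} is optimal up to an absolute constant
(Theorem~\ref{thm:main}). The letters $c$ and $C$ denote positive absolute constants that
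may change from line to line. Logarithms are natural unless a base is shown, and $B(z,r)$
is a closed Euclidean ball. We first list the definitions and the known results that the
proofs use.

\begin{enumerate}
\item \textbf{Gaussian width:} Let $g$ be a standard Gaussian vector in a subspace
$V\subset\R^N$. For a nonempty finite set $S\subset\R^N$ put
\[
 X(S)=\max_{a\in S}\ip ga,\qquad W(S)=\E X(S).
\]
Both are monotone under inclusion. Let $P(S,\epsilon)$ be the largest size of a subset of
$S$ whose pairwise distances exceed $\epsilon$. If $S\subset B(z,R)$ and $t>0$, then
\begin{gather}
 0\le W(S)\le R\sqrt{2\log|S|},\label{eq:max}\\
 \Prob\bigl(|X(S)-\ip gz-W(S)|>tR\bigr)\le2e^{-t^2/2},\label{eq:conc}\\
 W(S)\le C_D\,R\sum_{i\ge0}2^{-i}\sqrt{\log P(S,2^{-i}R)},\label{eq:dudley}
\end{gather}
with $C_D$ absolute. These are the Gaussian maximal inequality, Gaussian concentration for
the $R$-Lipschitz function $g\mapsto\max_{a\in S}\ip g{a-z}$, and Dudley's inequality
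\citep{lt}.

\item \textbf{Moments:} Write $\|\xi\|_{L_r}=(\E\|\xi\|^r)^{1/r}$. If a random vector $\xi$
is a bilinear function of two independent standard Gaussian vectors, Gaussian
hypercontractivity \citep{lt} gives
\begin{equation}\label{eq:hyper}
 \|\xi\|_{L_r}\le r\|\xi\|_{L_2}\qquad(r\ge2).
\end{equation}
If any random vector $\xi$ vanishes outside an event of probability at most $\delta$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rare}
 \|\xi\|_{L_2}\le\delta^{1/4}\|\xi\|_{L_4}.
\end{equation}

\item \textbf{Anchor sets:} Let $Z\subset\R^N$ be finite, let $\emptyset\ne Y\subset Z$,
and put $\rho(z)=\min_{y\in Y}\|z-y\|$. We call $Y$ an \emph{$M$-anchor set} of $Z$ if
\begin{equation}\label{eq:anchor}
 |Z\cap B(z,\rho(z)/3)|\le M\qquad\text{for all }z\in Z.
\end{equation}
If $|Z|\le M$, any single point of $Z$ forms an $M$-anchor set.

\item \textbf{Jets:} A \emph{jet} $J$ on $Z$ assigns a number $J_0(z)$ and a vector
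$J_1(z)\in\R^N$ to each $z\in Z$. The jet of a function consists of its values and
gradients. For $z\ne z'$ define $D_{z,z'}J=(D^0,D^1)\in\R\times\R^N$ by
\[
 D^0=\frac{J_0(z')-J_0(z)-\frac12\ip{J_1(z)+J_1(z')}{z'-z}}{\|z'-z\|^2},\qquad
 D^1=\frac{J_1(z')-J_1(z)}{\|z'-z\|},
\]
and put $\|J\|=\max_{z\ne z'}\|D_{z,z'}J\|$. Note that $D_{z',z}=-D_{z,z'}$, and that
$D^0=0$ for the jet of a quadratic. The theorem of \citet{wells}, see also
\citet{legruyer}, states the following for $L>0$. A jet on a finite set is the jet of some
$f\in\mathcal C$ with $L(f)\le L$ if and only if every pair satisfies
\begin{equation}\label{eq:wells}
 |D^0|\le\frac L4-\frac{\|D^1\|^2}{4L}.
\end{equation}
Suppose that $\|D_{z,z'}J\|\le b$ for all pairs in a subset $S\subset Z$. By
\eqref{eq:wells}, some $f$ with $L(f)\le5b$ has jet $J$ on $S$, and its jet $J'$ on $Z$
satisfies
\begin{equation}\label{eq:repair}
 J'=J\ \text{on }S,\qquad \|J'\|\le10b.
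\end{equation}
When $J$, $S$ and $b$ are random, we take the solution of \eqref{eq:repair} of least
Euclidean norm. This choice is measurable.
\end{enumerate}

Lemma~\ref{lem:upper} gives the upper bound. For the lower bound, we look for a quadratic
with a large Hessian whose jet on the nodes is also the jet of a much smoother function. A
quadratic in a random direction and a union bound over pairs of nodes give a factor
$\sqrt{N/\log m}$. To reach the sharp order we match the quadratic only on most of the
nodes. Lemmas~\ref{lem:thin} and~\ref{lem:chain} lead to the choice of these nodes
(Theorem~\ref{thm:projection}). Theorem~\ref{thm:hessian} then shows that the other nodes
have little effect, whatever their weights are.

\begin{lemma}\label{lem:upper}
The stencil \eqref{eq:block} satisfies $\kappa_0(G^{(k)})\le2\sqrt{\lceil N/k\rceil}$.
Moreover, $\|G^{(k)}(x;f)-\nabla f(x)\|\le3\mu\sqrt N\,L(f)$ for all $x$ and all
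$f\in\mathcal C$.
\end{lemma}

\begin{proof}
For a block $\mathcal I$, let $\Omega_{\mathcal I}$ be the cube of vectors with entries in
$[-\mu,\mu]$ on $\mathcal I$ and zero elsewhere. Let $h$ be continuously differentiable
with $\|\nabla h\|\le\ell$ on all these cubes. In the formula for $G^{(k)}_j(0;h)$, replace
the average over $\mathcal Y_j$ by the uniform average over
$[-1,1]^{\mathcal I\setminus\{j\}}$, and call the result $v_j$. By the fundamental theorem
of calculus, $v_j$ is the mean of $\partial_jh$ over $\Omega_{\mathcal I}$. Hence
$\|(v_j)_{j\in\mathcal I}\|\le\ell$.

Rounding a uniform $y$ to the nearest point of $\mathcal Y_j$ gives a uniform point of
$\mathcal Y_j$ and moves $y$ by at most $1/\sqrt k$. So
$|G^{(k)}_j(0;h)-v_j|\le\ell/\sqrt k$. Every block of $G^{(k)}(0;h)$ therefore has norm at
most $2\ell$, and
\[
 \|G^{(k)}(0;h)\|\le2\ell\sqrt{\lceil N/k\rceil}.
\]
The first claim follows by mollifying a Lipschitz function. For the second, take
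$h(z)=f(x+z)-\ip{\nabla f(x)}z$ and $\ell=L(f)\mu\sqrt k$, and use
$k\lceil N/k\rceil\le2N$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $A\subset\R^N$ be finite and nonempty. Let $\tau>0$, $M>1$, and let $p\ge1$ be an
integer. Suppose that $|A\cap B(a,2^{p+1}\tau)|\le M$ for all $a\in A$. Then there are
$a\in A$ and an integer $1\le s\le2^p-1$ such that
\begin{equation}\label{eq:thin}
 W\bigl(A\cap B(a,(s+1)\tau)\bigr)-W\bigl(A\cap B(a,(s-1)\tau)\bigr)
 \le C\tau\sqrt{\frac{\log M}{p}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=2(\log M)/p$ and $C_0=C_D\sum_{i\ge0}2^{-i}\sqrt{i+2}$. We claim that some
$a\in A$ and some integer $1\le j\le p$ satisfy
\begin{equation}\label{eq:smallwidth}
 W\bigl(A\cap B(a,2^j\tau)\bigr)\le C_0\,2^j\tau\sqrt\eta .
\end{equation}
Suppose not. By \eqref{eq:dudley}, for each such pair $(a,j)$ there is $i\ge0$ for which
$A\cap B(a,2^j\tau)$ contains at least $e^{(i+2)\eta}$ points with pairwise distances
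greater than $2^{j-i}\tau$. We show by induction that
\begin{equation}\label{eq:growth}
 |A\cap B(a,2^{j+1}\tau)|\ge e^{j\eta}\qquad\text{for all $a\in A$ and all integers $j\le p$.}
\end{equation}
This is trivial for $j\le0$. For $j\ge1$, consider the balls of radius $2^{j-i-1}\tau$
around the separated points. They are disjoint and lie in $B(a,2^{j+1}\tau)$. By induction,
each contains at least $e^{(j-i-2)\eta}$ points of $A$. This proves \eqref{eq:growth}.
Taking $j=p$ gives $M\ge M^2$, a contradiction.

Now take $a$ and $j$ as in \eqref{eq:smallwidth}. Since $W(\{a\})=0$, the left sides of
\eqref{eq:thin} for $s=1,3,\dots,2^j-1$ sum to $W(A\cap B(a,2^j\tau))$. There are $2^{j-1}$
of them, so one is at most $2C_0\tau\sqrt\eta$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $S_1\subset\dots\subset S_q$ be nonempty subsets of $B(z,R)$ with $|S_q|\le M$, where
$M\ge16$. Let $t\ge1$. With probability at least $1-C\sqrt{\log M}\,e^{-t^2/2}$,
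\[
 |X(S_i)-\ip gz-W(S_i)|\le2tR\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Group the indices by the value of $\lfloor W(S_i)/R\rfloor$. By \eqref{eq:max} there are at
most $1+\sqrt{2\log M}$ groups. Apply \eqref{eq:conc} to the first and last set of each
group. For any other set in the group, $X(S_i)$ lies between the values of $X$ on these two
sets, and $W(S_i)$ differs from their widths by at most $R$. Its deviation is thus at most
$(t+1)R\le2tR$.
\end{proof}

\begin{theorem}\label{thm:projection}
Let $M\ge16$, and let $Y$ be an $M$-anchor set of a finite set $Z\subset\R^N$. Let $g$ be a
standard Gaussian vector in $V=Y^\perp$. There is a set $Z_g$ with
$Y\subset Z_g\subset Z$, depending measurably on $g$, such that
\begin{align}
 \Prob(z\notin Z_g)&\le C(\log M)^{-4} &&\text{for every }z\in Z,\label{eq:drop}\\
 |\ip g{z-z'}|&\le C\lambda(M)\,\|z-z'\| &&\text{for all }z,z'\in Z_g.\label{eq:stretch}
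\end{align}
\end{theorem}

\begin{proof}
Put $t=(\log M)^{1/8}>1$, $p=\lceil\log_2t\rceil$ and $H=2^p$. Then $2\le H\le2t$, and
\begin{equation}\label{eq:params}
 tH\le C\lambda(M),\qquad \sqrt{(\log M)/p}\le C\lambda(M).
\end{equation}

\emph{Heavy and light points.} A \emph{scale} is a number $\tau=2^i$ with $i\in\mathbb Z$.
Let $Z^\tau=\{z\in Z:\rho(z)\ge6H\tau\}$. By \eqref{eq:anchor},
\begin{equation}\label{eq:local}
 |Z\cap B(z,2H\tau)|\le M\qquad(z\in Z^\tau).
\end{equation}
Call $z\in Z^\tau$ \emph{heavy} at scale $\tau$ if
$|Z\cap B(z,\tau/M)|>\frac12|Z\cap B(z,4\tau)|$, and \emph{light} otherwise. We need two
facts.

\begin{itemize}
\item[(a)] Two heavy points at distance at most $2\tau$ are at distance at most $2\tau/M$.
Otherwise their two small balls are disjoint, and both lie in each of their large balls.
The point whose small ball contains no more points than the other would then be light.

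\item[(b)] A point $z$ is light at no more than $C(\log M)^2$ scales. To see this, split
the scales $2^i$ by the residue of $i$ modulo $\lceil\log_2(4M)\rceil$. Within one class,
the intervals $(\tau/M,4\tau]$ are disjoint. The count $r\mapsto|Z\cap B(z,r)|$ at least
doubles across the interval of each light scale. By \eqref{eq:local} it stays between $1$
and $M$ on these intervals. So a class has at most $\log_2M$ light scales.
\end{itemize}

\emph{The peeling order.} Fix a scale $\tau$, and let $A_1$ be its set of light points. As
long as $A_i$ is nonempty, Lemma~\ref{lem:thin} applies to it by \eqref{eq:local}. It gives
a point $a_i\in A_i$ and an integer $1\le s_i\le H-1$. Put
$A_{i+1}=A_i\setminus\{a_i\}$. These objects depend on $\tau$ but not on $g$.

\emph{The set $Z_g$.} We put $z$ in $Z_g$ if (i) holds, and if (ii) and (iii) hold at every
scale $\tau$ at which $z$ is light:
\begin{itemize}
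\item[(i)] $|\ip gz|\le t\rho(z)$;
\item[(ii)] $|\ip g{z'-z}|\le2t\tau$ for every heavy point $z'\in B(z,\tau)$;
\item[(iii)] $|X(S)-\ip gz-W(S)|\le2tH\tau$ for every set $S=A_i\cap B(z,s\tau)$ with
$z\in A_i$ and $s\in\{0,1,\dots,H\}$.
\end{itemize}
A point of $Y$ satisfies (i) and belongs to no $Z^\tau$. Hence $Y\subset Z_g$.

We bound the probability of failure. Since $\ip gz=\ip g{z-y}$ for every $y\in Y$,
condition (i) fails with probability at most $2e^{-t^2/2}$. For (ii), fix one heavy point
$z_0\in B(z,\tau)$ if there is any. There are at most $M$ heavy points in this ball, and by
(a) all are within $2\tau/M$ of $z_0$. Writing $z'-z=(z_0-z)+(z'-z_0)$ shows that (ii)
fails with probability at most
\[
 2e^{-t^2/2}+2Me^{-t^2M^2/8}\le4e^{-t^2/2}.
\]
For fixed $s$, the sets in (iii) are nested, contain $z$, and have at most $M$ points.
Lemma~\ref{lem:chain} with $R=H\tau$ shows that (iii) fails with probability at most
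$C(H+1)\sqrt{\log M}\,e^{-t^2/2}$. Summing over the light scales, we obtain
\[
 \Prob(z\notin Z_g)\le C(\log M)^3\exp\bigl(-\tfrac12(\log M)^{1/4}\bigr)\le C(\log M)^{-4},
\]
where the first inequality uses (b). This is \eqref{eq:drop}.

\emph{The stretch.} Let $z,z'\in Z_g$ be distinct, and choose the scale with
$\tau/2<\|z-z'\|\le\tau$. We must show that $|\ip g{z-z'}|\le C\lambda(M)\tau$.

If one of the two points is outside $Z^\tau$, then $\rho(z),\rho(z')\le7H\tau$. Condition
(i) gives the bound $14tH\tau$, which suffices by \eqref{eq:params}. Now let both points be
in $Z^\tau$. By (a) they are not both heavy. If one is heavy, condition (ii) for the other
gives the bound $2t\tau$.

It remains to treat two light points. Say that $z$ is peeled first, so that $z=a_i$ and
$z'\in A_i$. Put
\[
 S^-=A_i\cap B(z,(s_i-1)\tau),\quad S'=A_i\cap B(z',s_i\tau),\quad
 S^+=A_i\cap B(z,(s_i+1)\tau).
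\]
Then $S^-\subset S'\subset S^+$. Condition (iii) for $z$ applies to $S^-$ and $S^+$, and
condition (iii) for $z'$ applies to $S'$. Therefore
\begin{align*}
 \ip g{z'-z}&\le X(S')-W(S')-X(S^+)+W(S^+)+4tH\tau\le W(S^+)-W(S^-)+4tH\tau,\\
 \ip g{z-z'}&\le X(S^-)-W(S^-)-X(S')+W(S')+4tH\tau\le W(S^+)-W(S^-)+4tH\tau,
\end{align*}
where the second inequality in each line uses the monotonicity of $X$ and $W$. By
\eqref{eq:thin} and \eqref{eq:params}, the right side is at most $C\lambda(M)\tau$.
\end{proof}

\begin{theorem}\label{thm:hessian}
Let $Z\subset\R^N$ have at most $m$ points, where $m\ge2N$, and put $M=8m/N$. Let
$\Lambda:\mathcal C\to\R^{N\times N}$ be linear. Suppose that $\Lambda f$ depends only on
the jet of $f$ on $Z$, and that $\Lambda q=\nabla^2q$ for every quadratic $q$. If
$\|\Lambda f\|\le K\,L(f)$ for all $f\in\mathcal C$, then
\[
 K\ge c\,\frac{\sqrt N}{\lambda(M)} .
\]
\end{theorem}

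\begin{proof}
Quadratics give $K\ge1$, so we may assume $N\ge2$. Write $\lambda=\lambda(M)$.

\emph{A small anchor set.} If $|Z|\le M$, let $Y$ be a single point of $Z$. Otherwise, let
$r_z>0$ be the least radius for which $B(z,r_z)$ contains more than $M$ points of $Z$. Go
through $Z$ in order of increasing $r_z$, and put $z$ in $Y$ if its ball is disjoint from
the balls already chosen. Then $|Y|\le m/M=N/8$. Also $\rho(z)\le2r_z$ for every $z$, so
$\rho(z)/3<r_z$ and \eqref{eq:anchor} holds. In both cases $Y$ is an $M$-anchor set, and
$V=Y^\perp$ has dimension $n\ge N/2$.

Let $\mathcal J$ be the space of jets on $Z$ that vanish on $Y$. On this space $\|\cdot\|$
is a norm, and Wells' theorem gives $\|\Lambda J\|\le5K\|J\|$. Let $g,g'$ be independent
standard Gaussian vectors in $V$. For a square-integrable random jet
$J=J(g,g')\in\mathcal J$ define
\[
 \mathcal L(J)=\E\ip g{(\Lambda J)g'},\qquad
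 \|J\|_*=\max_{z\ne z'}\|D_{z,z'}J\|_{L_2}.
\]
In $\|J\|_*$ the maximum is outside the expectation. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:strong}
 |\mathcal L(J)|\le5Kn\,(\E\|J\|^2)^{1/2}.
\end{equation}

\emph{A bound in the weaker norm.} We next prove
\begin{equation}\label{eq:weak}
 |\mathcal L(J)|\le CKn(\log M)\,\|J\|_* .
\end{equation}
Let $\beta=\sup\{|\mathcal L(J)|:\|J\|_*\le1\}$. It is finite by \eqref{eq:strong}, because
$\E\|J\|^2\le m^2\|J\|_*^2$. Take $J$ with $\|J\|_*\le1$. In orthonormal coordinates on $V$
put
\[
 \bar J=\sum_{i,j=1}^n g_ig'_j\,\E[g_ig'_jJ].
\]
The number $\mathcal L(J)$ depends only on the coefficients $\E[g_ig'_jJ]$, so
$\mathcal L(\bar J)=\mathcal L(J)$. Bessel's inequality gives $\|\bar J\|_*\le1$. Let
$r=C_1\log M$ for a large absolute constant $C_1$, and let $b=er$. By \eqref{eq:hyper} and
Markov's inequality, each pair satisfies $\Prob(\|D_{z,z'}\bar J\|>b)\le e^{-r}$.

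Fix a nearest point $y(z)\in Y$ for each $z$. Let $S$ consist of $Y$ and of those
$z\notin Y$ for which $\|D_{z,z'}\bar J\|\le b$ holds for $z'=y(z)$ and for all
$z'\in Z\cap B(z,\rho(z)/3)$ other than $z$. By \eqref{eq:anchor},
$\Prob(z\notin S)\le Me^{-r}$. Since $\bar J$ vanishes at $y(z)$, every $z\in S$ satisfies
\begin{equation}\label{eq:size}
 \|\bar J_1(z)\|\le b\rho(z),\qquad |\bar J_0(z)|\le\tfrac32b\rho(z)^2 .
\end{equation}
Let $z,z'\in S$ be distinct. If $\|z-z'\|\le\max\{\rho(z),\rho(z')\}/3$, then
$\|D_{z,z'}\bar J\|\le b$ by the definition of $S$. Otherwise \eqref{eq:size} gives
$\|D_{z,z'}\bar J\|\le Cb$. So \eqref{eq:repair} provides $J'\in\mathcal J$ with
$J'=\bar J$ on $S$ and $\|J'\|\le Cb$.

For any pair in $Z$, the vector $D_{z,z'}(\bar J-J')$ vanishes when $z,z'\in S$. Its $L_4$
norm is at most $Cb$ by \eqref{eq:hyper}. Hence
\[
 \|\bar J-J'\|_*\le Cr\,(2Me^{-r})^{1/4}\le\tfrac12 ,
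\]
where the first inequality uses \eqref{eq:rare}, and the second holds for all $M\ge16$ once
$C_1$ is large enough. Applying \eqref{eq:strong} to $J'$, we get
\[
 |\mathcal L(J)|\le|\mathcal L(J')|+|\mathcal L(\bar J-J')|\le CKn\log M+\beta/2 .
\]
Taking the supremum over $J$ proves \eqref{eq:weak}.

\emph{The test function.} Let $q(x)=\ip gx\ip{g'}x$, and let $Q$ be its jet on $Z$. Since
$g$ and $g'$ are orthogonal to $Y$, we have $Q\in\mathcal J$. Since
$\Lambda Q=gg'^\top+g'g^\top$,
\begin{equation}\label{eq:signal}
 \mathcal L(Q)=\E\bigl[\|g\|^2\|g'\|^2+\ip g{g'}^2\bigr]\ge n^2 .
\end{equation}
With $u=(z'-z)/\|z'-z\|$ we have
\[
 D_{z,z'}Q=\bigl(0,\ \ip{g'}u\,g+\ip gu\,g'\bigr).
\]
This vector has $L_4$ norm at most $C\sqrt n$. By \eqref{eq:stretch}, its length is at most
$C\lambda(\|g\|+\|g'\|)$ when $z,z'\in Z_g\cap Z_{g'}$. So \eqref{eq:repair} provides
$Q'\in\mathcal J$ that agrees with $Q$ on $Z_g\cap Z_{g'}$ and satisfies
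$\|Q'\|\le C\lambda(\|g\|+\|g'\|)$.

Each $D_{z,z'}(Q-Q')$ has $L_4$ norm at most $C\lambda\sqrt n$. By \eqref{eq:drop} it
vanishes outside an event of probability at most $C(\log M)^{-4}$. Thus \eqref{eq:rare}
gives $\|Q-Q'\|_*\le C\lambda\sqrt n/\log M$. We conclude that
\[
 n^2\le|\mathcal L(Q')|+|\mathcal L(Q-Q')|\le CK\lambda\,n^{3/2},
\]
where the first inequality uses \eqref{eq:signal}, and the second uses \eqref{eq:strong}
for $Q'$ and \eqref{eq:weak} for $Q-Q'$. The theorem follows from $n\ge N/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge1$, $m\ge2N$ and $M=8m/N$. Every stencil $G$ on $\R^N$ with at most $m$ nodes
satisfies
\[
 \kappa_0(G)\ge\kappa(G)\ge c\left(1+\sqrt{\frac{N\log\log M}{\log M}}\right).
\]
Conversely, for a suitable $k$ the stencil $G^{(k)}$ has at most $m$ nodes and satisfies
\[
 \kappa(G^{(k)})\le\kappa_0(G^{(k)})\le C\left(1+\sqrt{\frac{N\log\log M}{\log M}}\right).
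\]
\end{theorem}

\begin{proof}
The Jacobian of $G(\cdot\,;f)$ at the origin is
\begin{equation}\label{eq:jacobian}
 \Lambda f=\sum_{z\in Z}w_z\nabla f(z)^\top .
\end{equation}
It satisfies $\|\Lambda f\|\le\kappa(G)L(f)$. By \eqref{eq:stencil}, $\Lambda q=\nabla^2q$
for every quadratic $q$. Theorem~\ref{thm:hessian} and \eqref{eq:compare} give the lower
bound.

For the upper bound, let $k\le N$ be the largest integer with $2Nk^{k-1}\le m$. If $k=N$,
Lemma~\ref{lem:upper} gives $\kappa_0(G^{(k)})\le2$. Otherwise $M<16(k+1)^k$. The function
$\lambda$ is increasing on $[16,\infty)$, so $\lambda(M)^2\le Ck$. Lemma~\ref{lem:upper}
then gives $\kappa_0(G^{(k)})\le2\sqrt{2N/k}\le C\sqrt N/\lambda(M)$.
\end{proof}

\begin{corollary}\label{cor:free}
Fix $K\ge2$. The least number of nodes in a stencil with $\kappa(G)\le K$ is
$N^{\Theta(N)}$ as $N\to\infty$, with implied constants depending on $K$.
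\end{corollary}

\begin{proof}
The stencil $G^{(N)}$ has at most $2N^N$ nodes and $\kappa(G^{(N)})\le2$. Conversely,
$\kappa(G)\le K$ forces $\lambda(M)^2\ge cN/K^2$, and
$\log M\ge\lambda(M)^2\log\bigl(\lambda(M)^2\bigr)$.
\end{proof}

The loss also affects the iteration itself. On the function in the next corollary, the
exact gradient step is a contraction for $0<\gamma\le1/L$. The estimated step is expansive
for every step size once $\sqrt N/\lambda(M)$ exceeds an absolute constant.

\begin{corollary}\label{cor:expand}
For every stencil as in Theorem~\ref{thm:main} and every $L>0$, there is an
$(L/3)$-strongly convex $f$ with $L(f)\le L$ such that, for all $\gamma>0$,
\[
 \Lip\bigl(x\mapsto x-\gamma G(x;f)\bigr)\ge
 1+\frac{\gamma L}3\left(c\,\frac{\sqrt N}{\lambda(M)}-2\right).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hessian} to the symmetric part of \eqref{eq:jacobian}. This gives
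$h$ with $L(h)\le1$ and a unit vector $u$ with
$|\ip u{(\Lambda h)u}|\ge c\sqrt N/\lambda(M)$. Replacing $h$ by $-h$ if necessary, we make
the inner product negative. Take $f(x)=\frac L3(\|x\|^2+h(x))$. Then
$\Lambda f=\frac L3(2I+\Lambda h)$, and the Lipschitz constant of the step is at least
$\ip u{(I-\gamma\Lambda f)u}$.
\end{proof}

For the estimator of AsyDSZOVR there is an explicit example. It also satisfies the further
assumption of \citet{gu} that $\|G^{\rm cd}(x;f)\|\le\widehat L\|\nabla f(x)\|$ for some
$\widehat L$.

\begin{proposition}\label{prop:cd}
For all radii $\mu_j>0$ we have $\sqrt{N/2}\le\kappa(G^{\rm cd})\le\sqrt N$. Moreover,
there is an $(L/3)$-strongly convex $f$ with $L(f)\le L$ and $\widehat L\le3\sqrt N$ whose
minimizer is a fixed point of $x\mapsto x-\gamma G^{\rm cd}(x;f)$, and is linearly unstable
for every $\gamma\ge9/(L\sqrt N)$.
\end{proposition}

\begin{proof}
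Let $u=(1,\dots,1)/\sqrt N$ and $q(x)=\frac12\sqrt{N/2}\,\ip ux^2$. Let $S$ consist of the
origin and the points $\pm\mu_je_j$. A difference of two points of $S$ has at most two
nonzero entries. Hence the jet of $q$ on $S$ has $D^0=0$ and $\|D^1\|\le1$. By
\eqref{eq:wells} it is the jet of some $h$ with $L(h)\le1$. Then
$\Lambda h=\nabla^2q=\sqrt{N/2}\,uu^\top$, which proves the lower bound on
$\kappa(G^{\rm cd})$. The upper bound was noted after \eqref{eq:cd}.

Let $f(x)=\frac L3(\|x\|^2+h(x))$. Then $\nabla f(0)=G^{\rm cd}(0;f)=0$, so
$\|G^{\rm cd}(x;f)\|\le\sqrt NL\|x\|\le3\sqrt N\|\nabla f(x)\|$. The Jacobian of the step
at the origin has the eigenvalue $1-\frac{\gamma L}3(2+\sqrt{N/2})$. This is less than $-1$
for the stated values of $\gamma$.
\end{proof}

Finally, Theorem~\ref{thm:projection} gives the sharp extension theorem.

\begin{corollary}\label{cor:jl}
Let $(\mathcal X,d)$ be a metric space, and let $S\subset\mathcal X$ have $m\ge16$ points.
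Every $1$-Lipschitz map $\phi$ from $S$ into a Hilbert space extends to $\mathcal X$ with
Lipschitz constant at most $C\sqrt{\log m/\log\log m}$.
\end{corollary}

\begin{proof}
We may assume that $Z=\phi(S)$ lies in some $\R^N$ and that $\phi(s_0)=0$ for some
$s_0\in S$. Apply Theorem~\ref{thm:projection} with $Y=\{0\}$ and $M=m$. Let
$b=C\lambda(m)$ be the factor in \eqref{eq:stretch}, and define
\[
 F_g(x)=\min\bigl\{\ip g{\phi(s)}+b\,d(x,s):\ s\in S,\ \phi(s)\in Z_g\bigr\},\qquad
 \Phi(x)=\E\bigl[F_g(x)\,g\bigr].
\]
The function $F_g$ is $b$-Lipschitz. By \eqref{eq:stretch}, $F_g(s)=\ip g{\phi(s)}$
whenever $\phi(s)\in Z_g$. In particular $F_g(s_0)=0$, so the expectation exists. Bessel's
inequality gives $\|\E[\xi g]\|\le\|\xi\|_{L_2}$ for any square-integrable scalar $\xi$.
Thus $\Phi$ is $b$-Lipschitz.

Let $\psi=\phi-\Phi$ on $S$. For $s,s'\in S$ we have
\[
 \psi(s)-\psi(s')=\E[\xi g],\qquad \xi=\ip g{\phi(s)-\phi(s')}-F_g(s)+F_g(s').
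\]
Here $\|\xi\|_{L_4}\le C\lambda(m)d(s,s')$, and $\xi=0$ when $\phi(s),\phi(s')\in Z_g$. By
\eqref{eq:rare} and \eqref{eq:drop}, $\Lip(\psi)\le C\lambda(m)/\log m$. The theorem of
\citet{jl} extends $\psi$ to $\mathcal X$ with Lipschitz constant at most
$C\sqrt{\log m}\,\Lip(\psi)\le C\lambda(m)$. Adding this extension to $\Phi$ gives the
required extension of $\phi$.
\end{proof}

The order in Corollary~\ref{cor:jl} cannot be improved. There are metric spaces, $m$-point
subsets and $1$-Lipschitz maps into Hilbert space for which every extension has Lipschitz
constant $\Omega(\sqrt{\log m/\log\log m})$ \citep{jl,nr}.

\section{Conclusion}\label{sec:conclusion}

We determined, up to absolute constants, the smallest worst-case Lipschitz constant of a
finite-difference gradient with any number $m\ge2N$ of function values. The constant
$\widetilde L$ in the step size and convergence bound of AsyDSZOVR is $\Theta(\sqrt NL)$ in
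the worst case, for all positive radii. Stencils of polynomial size can lower it by a
factor of order $\sqrt{\log N/\log\log N}$ and no more. Removing the dimension takes
$N^{\Theta(N)}$ values. The Gaussian estimate behind these results also gives the optimal
order for Lipschitz extension from finite sets into Hilbert space.

The lower bound concerns a fixed stencil, and the hard function depends on that stencil. It
does not constrain a mean-square constant taken over random stencils. Nor is it a bound on
the total number of queries needed to solve \eqref{eq:problem}, for which see \citet{xy} in
the case of a single function. In particular, one can avoid $\widetilde L$ by accepting an
additive error that depends on the radius, as \citet{ji} do. Our result shows that such a
relaxation is necessary if a fixed stencil of practical size is to have a dimension-free
constant on all $L$-smooth functions.

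\end{document}
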